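# An exact condition on the Mann weights in the mildly inertial subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mildly inertial subgradient extragradient method seeks a common solution of a pseudomonotone equilibrium problem and a nonexpansive fixed point problem. Each iteration ends with a Mann step of weight $\beta_m\in(0,1)$. We assume summable inertial parameters and the usual Lipschitz-type and continuity conditions. We prove that the method converges weakly to a common solution for every solvable problem in every Hilbert space if and only if $\sum\beta_m=\infty$ and, for some $K$,
$$\sum_{m\in I}\beta_m\le K\Big(1+\sum_{m\in I}\beta_m(1-\beta_m)\Big)$$
on all finite intervals $I$ of indices. Thus $\beta_m=1/(5m)$ guarantees convergence, while no sequence tending to $1$ does. The classical condition $\sum\beta_m(1-\beta_m)=\infty$ is exact for the class of finite-dimensional problems, but is insufficient in general.

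**Keywords:** subgradient extragradient; mildly inertial; equilibrium problem; Mann weights; weak convergence

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g$ be a bifunction. The equilibrium problem (EP) of Muu and Oettli [11] asks for $x^*\in C$ such that
$$g(x^*,y)\ge0\quad\forall y\in C.\tag{1.1}$$
We write $EP(g)$ for its solution set. When a further constraint is described by the fixed point set $F(S)$ of a nonexpansive mapping $S$, one looks for a point of $\Omega=EP(g)\cap F(S)$.

For a solvable fixed point problem alone, the Mann iteration $x_{m+1}=(1-\beta_m)x_m+\beta_mSx_m$ converges weakly under the condition of Groetsch [10] and Reich [14],
$$\sum_{m=1}^\infty\beta_m(1-\beta_m)=\infty.\tag{1.2}$$
See [3] for a recent refinement in the linear case. The classical proof uses the monotonicity of $\|Sx_m-x_m\|$, which can be lost when a second operation is inserted between the Mann steps.

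The weak convergence theorems for combined problems of Takahashi and Toyoda [15], Nadezhkina and Takahashi [12], and Censor et al. [7] keep the weights in a compact subinterval of $(0,1)$. For projection algorithms, divergent-series conditions give one weak cluster point in the solution set, which settles the finite-dimensional case [4]. Vanishing coefficients have also been studied in continuous time for pairs of convex potentials [2].

Akutsah et al. [1] combined two mildly inertial steps, an adaptive subgradient extragradient step and a Mann step. Their Theorem 4.1 is stated for arbitrary $\beta_m\in(0,1)$. However, the passage to their equation (4.22) requires $\liminf\beta_m(1-\beta_m)>0$, while both of their experiments use $\beta_m=1/(5m)$. This suggests the following question.

*Exactly which weights guarantee weak convergence of this method?*

We show that, under Condition A below and with summable inertia, the answer is the condition in the abstract. To our knowledge this characterization is new. Unlike (1.2), it is not symmetric under $\beta_m\mapsto1-\beta_m$.

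The sufficiency proof compares the asymptotic radii of finitely many subsequences. It builds on Opial's argument [13]; see [8] for related work on unrestricted products. For necessity we construct a counterexample for every sequence that violates the condition. The device of prescribing a nonexpansive mapping along an orbit and then extending it goes back to Genel and Lindenstrauss [9]; see also [6]. Those examples disprove strong convergence, whereas our main example has no weak limit.

Section 2 collects the tools, and Section 3 states the algorithm and the conditions. Section 4 proves sufficiency, Section 5 proves necessity, and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. If $x_k\rightharpoonup v$, then for every $w\in H$,
$$\|x_k-w\|^2-\|x_k-v\|^2\to\|v-w\|^2.\tag{2.1}$$

**Definition 2.1.** A bifunction $g:H\times H\to\mathbb R$ is

(a) *pseudomonotone on $C$* if $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$;

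(b) *of Lipschitz type* if there are $L_1,L_2>0$ such that, for all $x,y,z\in H$,
$$g(x,z)-g(x,y)-g(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2.$$

**Lemma 2.1** [5, 13]. (a) If $S$ is nonexpansive, $x_k\rightharpoonup v$ and $Sx_k-x_k\to0$, then $Sv=v$.

(b) Suppose that $\lim\|x_m-p\|$ exists for each $p$ in a nonempty set $\Omega$, and that all weak cluster points of $\{x_m\}$ lie in $\Omega$. Then $\{x_m\}$ converges weakly to a point of $\Omega$.

**Lemma 2.2** [5]. Let $a_m,b_m,c_m\ge0$ and $\beta_m\in[0,1]$ satisfy $a_{m+1}\le(1-\beta_m)a_m-b_m+c_m$, with $\sum c_m<\infty$. Then $\{a_m\}$ converges and $\sum(b_m+\beta_ma_m)<\infty$. In particular, $a_m\to0$ if $\sum\beta_m=\infty$.

**Lemma 2.3** (Kirszbraun–Valentine [16]). A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

Let $\sigma$ denote the right shift on sequences $q=(q(0),q(1),\dots)$.

**Lemma 2.4.** Let $q\ge0$ be finitely supported, with $\|q\|_1\le1$ and $\|q\|_\infty\ge c>0$. Let $\Pi$ be a convex combination of powers $\sigma^k$, $k\ge1$. Then $(q-\Pi q)(j)\ge c^2/6$ for some $j$ in the support of $q$.

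*Proof.* Put $\epsilon=\max_j(q-\Pi q)(j)\ge0$. Then $q\le\Pi^iq+i\epsilon$ coordinatewise. The coefficient of $\sigma^k$ in $\sum_{i\ge0}\Pi^i$ is at most $1$, since it is the probability that a strictly increasing random walk visits $k$. Averaging over $0\le i<N=\lceil2/c\rceil$ gives
$$c\le1/N+N\epsilon\le c/2+3\epsilon/c.$$
Hence $\epsilon\ge c^2/6$, and a maximizing coordinate lies in the support of $q$. □

## 3. The algorithm and the proposed condition

**Assumption 3.1. Condition A.** The set $C\subset H$ is nonempty, closed and convex, and:

1. $g:H\times H\to\mathbb R$ vanishes on the diagonal, is pseudomonotone on $C$ and is of Lipschitz type;
2. $g(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$;
3. $g(x,\cdot)$ is convex and continuous for each $x\in H$;
4. $T_m,S:H\to H$ are nonexpansive;
5. $\Omega=EP(g)\cap F(S)\ne\emptyset$.

Put $\nu_m=\beta_m(1-\beta_m)$. An *interval* is a finite set of consecutive indices.

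**Condition B.** We have $\sum\beta_m=\infty$, and there is $K$ such that
$$\sum_{m\in I}\beta_m\le K\Big(1+\sum_{m\in I}\nu_m\Big)\quad\text{for every interval }I.\tag{3.1}$$

Condition B implies (1.2). We call an index $m$ *large* if $\beta_m>1/2$, and we will use the inequality $\min\{\beta_m,1-\beta_m\}\le2\nu_m$.

**Algorithm 3.1** [1].

**Step 0.** Choose $x_0,x_1\in H$, $\tau_1>0$, $\kappa\in(0,1)$, weights $\beta_m\in(0,1)$, and summable sequences $\gamma_m,\theta_m\ge0$.

**Step 1.** Compute
$$w_m=x_m+\gamma_m(T_mx_m-T_mx_{m-1}),\qquad z_m=w_m+\theta_m(T_mw_m-T_mx_{m-1}),$$
$$y_m=\operatorname*{argmin}_{u\in C}\{\tau_mg(z_m,u)+\tfrac12\|u-z_m\|^2\}.$$

**Step 2.** Select a subgradient $\zeta_m$ of $g(z_m,\cdot)$ at $y_m$ such that
$$C_m=\{w\in H:\langle z_m-\tau_m\zeta_m-y_m,w-y_m\rangle\le0\}$$
contains $C$, and compute
$$u_m=\operatorname*{argmin}_{u\in C_m}\{\tau_mg(y_m,u)+\tfrac12\|u-z_m\|^2\},\qquad x_{m+1}=(1-\beta_m)u_m+\beta_mSu_m.$$
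With
$$Q_m=\|z_m-y_m\|^2+\|u_m-y_m\|^2,\qquad D_m=g(z_m,u_m)-g(z_m,y_m)-g(y_m,u_m),$$
set $\tau_{m+1}=\min\{\tau_m,\kappa Q_m/(2D_m)\}$ if $D_m>0$, and $\tau_{m+1}=\tau_m$ otherwise.

**Remark 3.1.** Our $\kappa$ is the quantity $\mu/(2\lambda)$ of [1]. The quadratic term defining $u_m$ is the one used in the proof in [1]. We define the data on all of $H$ because $z_m$ and $u_m$ may leave $C$. We omit the stopping test $y_m=z_m$, which does not check the fixed point equation.

## 4. Convergence analysis

Put $r_m=\|Su_m-u_m\|$. The first lemma contains standard estimates, essentially those of [1]. It holds for all weights.

**Lemma 4.1.** Under Condition A:

(i) for all sufficiently large $m$, $\|u_m-v\|\le\|z_m-v\|$ for every $v\in EP(g)$;

(ii) the iterates are bounded, and $\lim\|x_m-p\|$ exists for every $p\in\Omega$;

(iii) $\sum\|z_m-x_m\|<\infty$, $\sum\nu_mr_m^2<\infty$ and $u_m-x_m\to0$;

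(iv) every weak cluster point of $\{x_m\}$ lies in $EP(g)$.

*Proof.* The step sizes are nonincreasing and at least $\min\{\tau_1,\kappa/(2\max\{L_1,L_2\})\}$, so $\tau_m/\tau_{m+1}\to1$. Let $v\in C$. The optimality of $u_m$ and the inclusion $u_m\in C_m$ give, respectively,
$$\tau_m\big(g(y_m,v)-g(y_m,u_m)\big)\ge\langle z_m-u_m,v-u_m\rangle,$$
$$\tau_m\big(g(z_m,u_m)-g(z_m,y_m)\big)\ge\langle z_m-y_m,u_m-y_m\rangle.$$
Add these and use $2D_m\le\kappa Q_m/\tau_{m+1}$. For all sufficiently large $m$,
$$\|u_m-v\|^2\le\|z_m-v\|^2-\tfrac{1-\kappa}2Q_m+2\tau_mg(y_m,v).\tag{4.1}$$
If $v\in EP(g)$, pseudomonotonicity gives $g(y_m,v)\le0$. This proves (i). For $p\in\Omega$ it also yields
$$\|x_{m+1}-p\|^2\le\|u_m-p\|^2-\nu_mr_m^2\le\|z_m-p\|^2-\tfrac{1-\kappa}2Q_m-\nu_mr_m^2.\tag{4.2}$$

The sequence $\hat\gamma_m=\gamma_m+\theta_m+\gamma_m\theta_m$ is summable, and $\|z_m-x_m\|\le\hat\gamma_m\|x_m-x_{m-1}\|$. By (4.2), the quantity $\max\{\|x_m-p\|,\|x_{m-1}-p\|\}$ eventually grows by a factor of at most $1+2\hat\gamma_m$ per step. It is therefore bounded, and $\sum\|z_m-x_m\|<\infty$. Lemma 2.2 applied to (4.2) now gives (ii), (iii) and $Q_m\to0$.

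Finally, (4.1) shows that $\liminf g(y_m,v)\ge0$ for every $v\in C$. Since $y_m\in C$ and $y_m-x_m\to0$, weak upper semicontinuity gives (iv). □

**Theorem 4.1.** Under Conditions A and B, the sequence $\{x_m\}$ generated by Algorithm 3.1 converges weakly to a point of $\Omega$.

*Proof.* Let $x_{m_k}\rightharpoonup v$. By Lemmas 2.1 and 4.1, it suffices to show that $v\in\Omega$. Put
$$\epsilon_k=\frac1k+\Big(\sum_{m\ge m_k}\nu_mr_m^2\Big)^{1/3}\to0.$$
Since $\sum\nu_m=\infty$, we have $\liminf r_m=0$. Let $l_k$ be the first index $m\ge m_k$ with $r_m\le\epsilon_k$. Then
$$\sum_{m_k\le m<l_k}\nu_m\le\epsilon_k.\tag{4.3}$$

By (3.1), the number of large indices in $[m_k,l_k)$ is bounded. Passing to a subsequence, we may assume it is constant. We can then choose
$$m_k=n_k^0\le n_k^1\le\dots\le n_k^N=l_k,$$
with $N$ independent of $k$, such that $[n_k^j,n_k^{j+1})$ contains no large index for even $j$ and consists of one large index for odd $j$.

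Passing to a further subsequence, let $x_{n_k^j}\rightharpoonup v_j\in EP(g)$ for each $j$. Since $r_{l_k}\to0$ and $u_m-x_m\to0$, the point $p=v_N$ lies in $\Omega$. Put $R=\lim\|x_m-p\|$. By (2.1),
$$d_j^2:=\lim_k\|x_{n_k^j}-v_j\|^2=R^2-\|v_j-p\|^2.$$

We claim that $d_{j+1}\le d_j$. By Lemma 4.1(i), for all sufficiently large $m$,
$$\|x_{m+1}-v_j\|\le\|x_m-v_j\|+\|z_m-x_m\|+2\nu_mr_m\quad\text{if }\beta_m\le\tfrac12,$$
$$\|x_{m+1}-Sv_j\|\le\|x_m-v_j\|+\|z_m-x_m\|+2\nu_mr_m\quad\text{if }\beta_m>\tfrac12.$$
Take $w=v_j$ for even $j$ and $w=Sv_j$ for odd $j$. Since $\{r_m\}$ is bounded, (4.3) and Lemma 4.1(iii) give
$$\limsup_k\|x_{n_k^{j+1}}-w\|\le d_j.$$
By (2.1), the left side is at least $d_{j+1}$. This proves the claim.

Consequently $R^2=d_N^2\le d_0^2=R^2-\|v-p\|^2$, so $v=p\in\Omega$. □

**Remark 4.1.** In finite dimensions, (1.2) can replace Condition B by the familiar Fejér argument [4]. Indeed, $\liminf r_m=0$ gives a subsequence converging in norm to some $p\in\Omega$, and Lemma 4.1(ii) then gives $x_m\to p$.

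## 5. Examples showing necessity

**Example 5.1.** Let $H=C=\mathbb R^2$, $g=0$ and $T_m=0$, and let $S$ be the rotation by $\pi/2$. Then $\Omega=\{0\}$ and $\|x_{m+1}\|^2=(1-2\nu_m)\|x_m\|^2$. If $\sum\nu_m<\infty$ and $x_1\ne0$, the iterates stay away from $\Omega$. In particular, $\sum\beta_m=\infty$ is necessary.

**Theorem 5.1.** Suppose that $\sum\beta_m=\infty$ and that (3.1) fails for every $K$. Let $\tau_1,\kappa,\gamma_m,\theta_m$ be as in Step 0. Then there are a separable Hilbert space, data satisfying Condition A, and starting points for which $\{x_m\}$ has no weak limit. One can take $T_m=0$, $C$ a ball with $S(C)\subset C$, and (1.1) a variational inequality with a Lipschitz operator.

In the construction, $S$ moves a pulse away from a fixed position and gradually converts it into a resting vector. The extragradient steps later turn this vector into a new pulse, during an interval in which the weights are close to $0$ or $1$. Two auxiliary components allow one fixed operator to time these steps.

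### 5.1. The moving pulse

Choose smooth, even, nonnegative functions $\phi,\Phi$ that are nonincreasing on $[0,\infty)$, with supports $[-1,1]$ and $[-9,9]$. We require $\|\phi\|_2=1$ and $\Phi'<0$ on $(0,9)$. The convolution $k_0=\phi*\Phi$ vanishes on $[10,\infty)$, and $k_0'<0$ on $[2,7]$.

In $L^2(\mathbb R)$ put
$$Y(t)=\phi(\cdot-\log t),\qquad W(t)=\Phi(\cdot-\log t).$$
In a second, orthogonal copy of $L^2(\mathbb R)$ put $V(t)=(4/\pi)^{1/4}e^{-2(\cdot-\log t)^2}$, so that $\langle V(t),V(\tilde t)\rangle=e^{-\log^2(t/\tilde t)}$. Let $\xi_1,\xi_2,\dots$ be orthonormal vectors orthogonal to both copies.

Fix a smooth nonincreasing function $\vartheta$ equal to $\pi/2$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. Let $A,B>0$ with $B^2\ge4A\max k_0$, and let $0<s_0<s_1<\cdots$. For $t\ge s_n+1$ define
$$\ell=\log\frac t{t-s_n},\qquad R=\big(B^2-2Ak_0(\ell)\cos\vartheta(\ell)\big)^{1/2},$$
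$$X_n(t)=RV(t)+AW(t)+\cos\vartheta(\ell)\,Y(t-s_n)+\sin\vartheta(\ell)\,\xi_{n+1},$$
and put $Z(t)=BV(t)+AW(t)$. The choice of $R$ makes $\|X_n(t)\|^2=B^2+A^2\|\Phi\|_2^2+1$ constant. If $s_0\ge e^{10}$, then $Z(t)\perp Y(1)$ for $t\ge s_0$, and
$$X_n(s_n+1)=Z(s_n+1)+Y(1),\qquad X_n(t)=Z(t)+\xi_{n+1}\quad(t\ge2s_n).\tag{5.1}$$

**Lemma 5.1.** There are constants $A,B$ and $s_*\ge e^{10}$ with the following property. Suppose $s_0\ge s_*$ and $s_{n+1}\ge2s_n$ for all $n$. Let $t\in[s_n+1,s_{n+1}+1]$ and $\tilde t\in[s_{\tilde n}+1,s_{\tilde n+1}+1]$, and write $\partial=\partial_t+\partial_{\tilde t}$. Then
$$\partial\langle X_n(t),X_{\tilde n}(\tilde t)\rangle\ge0.$$
If $\tilde t\ge2s_{\tilde n}$, then also $\partial\langle X_n(t),Z(\tilde t)\rangle\ge0$.

*Proof.* Write $\chi=\cos\vartheta$ and $d=\log(t/\tilde t)$, and mark quantities at $(\tilde n,\tilde t)$ with a tilde. The first inner product is
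$$\begin{aligned}\Gamma={}&R\tilde Re^{-d^2}+A^2\langle W,\tilde W\rangle+A\chi\langle Y,\tilde W\rangle+A\tilde\chi\langle W,\tilde Y\rangle\\&+\chi\tilde\chi\langle Y,\tilde Y\rangle+\sin\vartheta\sin\tilde\vartheta\,\langle\xi_{n+1},\xi_{\tilde n+1}\rangle.\end{aligned}$$
The last term is nondecreasing in both times. Each other term contains a factor $k(\log s-\log\tilde s)$, with $s\in\{t,t-s_n\}$ and $\tilde s\in\{\tilde t,\tilde t-s_{\tilde n}\}$. Here $k\ge0$ is even and nonincreasing on $[0,\infty)$, since convolution preserves these properties. Thus
$$\partial\,k(\log s-\log\tilde s)=|k'(\log s-\log\tilde s)|\,|1/s-1/\tilde s|\ge0.\tag{5.2}$$

Using dots for time derivatives, the only possibly negative terms of $\partial\Gamma$ are
$$\dot R\tilde Re^{-d^2},\qquad A\dot\chi\langle Y,\tilde W\rangle,\qquad\dot\chi\tilde\chi\langle Y,\tilde Y\rangle,\tag{5.3}$$
and their counterparts with the times exchanged. The terms (5.3) vanish unless $\ell\in[4,10]$, in which case we call $t$ *active*. For active $t$ we have $|\dot\chi|\le c/t$ and $|\dot R|\le cA/(Bt)$, with an absolute constant $c$.

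For active $t$, the ratio $t/s_n$ lies in a fixed compact subset of $(1,2)$. Choose $d_0>0$ and a compact interval $\Sigma\subset(1,2)$ such that $t/s_n,\tilde t/s_n\in\Sigma$ whenever $t$ is active and $|d|<d_0$. Choose $s_*\ge e^{10}$ with $1+1/s_*<\min\Sigma$.

*Case 1: $|d|\ge d_0$.* If the third term of (5.3) is nonzero, then $\ell\in[4,5]$ and $\log t-\log(\tilde t-s_{\tilde n})\in[2,7]$. By (5.2),
$$A\tilde\chi\,\partial\langle W,\tilde Y\rangle\ge\frac{A\tilde\chi}t\min_{[2,7]}|k_0'|.$$
Fix $A$ so large that this absorbs the third term.

The second term of (5.3) vanishes for $|d|>15$. Hence the first two terms have sum at least $-c_Ae^{-d^2}/t$, with $c_A$ independent of $B$. On the other hand,
$$R\tilde R\,\partial e^{-d^2}\ge\tfrac12B^2d_0(1-e^{-d_0})\,e^{-d^2}\max\{1/t,1/\tilde t\}.$$
For large $B$, half of this absorbs those two terms. The counterparts of (5.3) are absorbed by the other half and by $A\chi\,\partial\langle Y,\tilde W\rangle$.

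*Case 2: $|d|<d_0$ and one of the times, say $t$, is active.* Then $\tilde n=n$ and both times are less than $2s_n$. In the variables $(t/s_n,\tilde t/s_n)\in\Sigma^2$ the function $\Gamma$ does not depend on $n$, so we work in these variables.

Write $\Gamma=B^2e^{-d^2}+\Gamma_1$. Expanding the square roots shows that $R\tilde R-B^2$, and hence $\Gamma_1$, is bounded in $C^3(\Sigma^2)$ uniformly for large $B$. Moreover, $\Gamma_1$ is symmetric and constant on the diagonal. So $\partial\Gamma_1$ is symmetric and vanishes on the diagonal, and its gradient vanishes there too. Taylor's formula gives $|\partial\Gamma_1|\le c_A'd^2$, with $c_A'$ independent of $B$. Since $\partial e^{-d^2}\ge c'd^2$ on $\Sigma^2$ for some $c'>0$, a large $B$ again gives $\partial\Gamma\ge0$.

For the last assertion, delete the last term of $\Gamma$. Case 2 cannot occur, and Case 1 did not use that term. □

Fix such $A$ and $B$. As a function of $(\log t,\log(t-s_n))$, the vector $X_n$ has bounded first and second derivatives. Hence there is an absolute constant $c_0$ such that, for $\beta\in[0,1]$,
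$$\|(1-\beta)X_n(t)+\beta X_n(t+1)-X_n(t+\beta)\|\le\frac{c_0\beta}{(t-s_n)^2}.\tag{5.4}$$

### 5.2. Restarting the pulse

Let $N_1,N_2,\dots$ be positive integers, to be chosen below. Writing $N=N_n$, let $G_n$ have orthonormal basis $\xi_n,e_0,\dots,e_N,f_1,\dots,f_N$. Put
$$H_0=L^2(\mathbb R)\oplus L^2(\mathbb R)\oplus\bigoplus_{n\ge1}G_n.$$
Let $J$ be the skew-adjoint operator that vanishes on the first two summands and satisfies
$$J\xi_n=e_0,\quad Je_0=-\xi_n,\quad Je_i=f_i,\quad Jf_i=-e_i\qquad(1\le i\le N).$$
Define a linear isometry $U:G_n\to H_0$ by
$$U\xi_n=\xi_n,\quad Ue_i=e_{(i+1)\bmod(N+1)},\quad Uf_i=f_{i+1}\ (i<N),\quad Uf_N=Y(1).$$

Put $\eta_n=\pi/(2N)$. The *$n$th word* is the finite sequence consisting, in order, of

- $N$ copies of the block $(\eta_n,0,\dots,0)$, each with $N$ zeros;
- one zero;
- $N$ letters $\eta_n$.

Its letters sum to $\pi$. Start from $\xi_n$ and apply $Ue^{pJ}$ for its successive letters $p$. After $j$ blocks the vector is $\cos(j\eta_n)\xi_n+\sin(j\eta_n)e_0$, so after all the blocks it is $e_0$. The single zero produces $e_1$. The $i$th remaining letter produces $U(\cos(i\eta_n)e_i+\sin(i\eta_n)f_i)$.

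Thus the word transforms $\xi_n$ into $Y(1)$, and $U$ is applied only to unit vectors with nonnegative coordinates.

**Lemma 5.2.** Let $\{s_n\}$ be as in Lemma 5.1. There is a nonexpansive $S_0:H_0\to H_0$ with $S_00=0$ such that

(a) $S_0X_n(t)=X_n(t+1)$ for $n\ge0$ and $s_n+1\le t\le s_{n+1}$;

(b) $S_0(Z(t)+y)=Z(t+1)+Uy$ for $n\ge1$, $2s_{n-1}\le t\le s_n$, and unit vectors $y\in G_n$ with nonnegative coordinates.

*Proof.* The prescriptions preserve norms. If they do not decrease inner products, they are therefore consistent and nonexpansive, and Lemma 2.3 applies.

For two points of type (a), integrate the inequality of Lemma 5.1. For two points of type (b), use (5.2) and $\langle Uy,U\tilde y\rangle\ge\langle y,\tilde y\rangle$. For a mixed pair, use the last assertion of Lemma 5.1 together with
$$\langle X_n(t+1),Uy\rangle\ge\langle X_n(t),y\rangle.$$
This inequality holds because $\sin\vartheta$ is nondecreasing in $t$ and $\langle X_n(t+1),Y(1)\rangle\ge0$. □

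### 5.3. Choosing the times and the steps

The failure of (3.1) has the following consequence. *For every integer $L\ge1$ and every $\epsilon>0$, there are arbitrarily late intervals $I$ that contain exactly $L$ large indices, end with one, and satisfy $\sum_I\nu_m\le\epsilon$.* Otherwise, for some $m^*$, every interval $I$ would contain at most $m^*+L(1+\epsilon^{-1}\sum_I\nu_m)$ large indices. Since $\beta_m\le2\nu_m$ at the other indices, (3.1) would follow.

**Constants.** Put $\delta=\kappa/20$. Take $s_0\ge s_*$ and $0<\varepsilon_1\le1/20$; these two absolute constants will be fixed in Lemma 5.3. For $n\ge1$ define
$$\mu_n=\delta e^{-7n}\varepsilon_n,\qquad c_n=e^{-7n}\mu_n/4,\qquad\varepsilon_{n+1}=c_n^2/1000.$$
Choose $N_n$ so that $\eta_n\le\mu_{n+1}$, and an integer $K_n\ge2\varepsilon_n^2/(\mu_n\varepsilon_{n+1})$. Pad the $n$th word with $K_n$ zeros in front and $N_n$ zeros behind.

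**Windows.** We will choose successive intervals $I_n$, called *windows*. The window $I_n$ has one large index for each letter of the padded word, ends with a large index, and satisfies $\sum_{I_n}\nu_m\le\varepsilon_{n+1}/2$. *Round $n$* consists of the indices after $I_{n-1}$ up to the end of $I_n$, with round $1$ starting at $m=1$.

Cutting $I_n$ after each large index divides it into *phases*, one for each letter. For $m\in I_n$, let $p_m$ be the letter of its phase divided by the length of that phase. Let $\bar\beta_m$ be $1$ if $m$ is large and $0$ otherwise. Outside the windows put $p_m=0$ and $\bar\beta_m=\beta_m$. Then
$$\sum_{I_n}|\beta_m-\bar\beta_m|\le\varepsilon_{n+1},\qquad\sum_{I_n}p_m=\pi,\qquad\sum_{I_n}p_m^2\le\pi\eta_n.\tag{5.5}$$
Put $t_1=2s_0$ and $t_{m+1}=t_m+\bar\beta_m$. For $n\ge1$, define $s_n+1$ to be the value of $t_m$ just after the last nonzero letter in $I_n$ has been completed.

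**Steps.** Given a function $\psi$, start from $h_1=1$ and define
$$\begin{gathered}\lambda_m=-\log h_m,\qquad a_m=\psi(\lambda_m)+p_m,\qquad\lambda_m^+=-\log\big((1-a_m)h_m\big),\\ b_m=\psi(\lambda_m^+)+p_m,\qquad h_{m+1}=\big(1-b_m(1-a_m)\big)h_m.\end{gathered}\tag{5.6}$$
Every $\psi$ considered below is continuous, piecewise affine and constant on $(-\infty,0]$, with $0\le\psi\le\mu_1$ and $|\psi'(\lambda)|\le\delta e^{-\lambda}$. Hence $\lambda\mapsto\lambda+2\psi(\lambda)$ is increasing, and
$$a_m\le\delta,\qquad|a_m-b_m|\le\delta a_m,\qquad\lambda_{m+1}-\lambda_m,\ \lambda_m^+-\lambda_m\in[a_m/2,2a_m].\tag{5.7}$$

We choose the windows and $\psi$ by induction, starting from $\psi\equiv\omega_0:=\mu_1$. Suppose that round $n$ starts with $\lambda_m=\lambda_*\le7(n-1)$, that $\psi=\omega_{n-1}\in(0,\mu_n]$ on $[\lambda_*,\infty)$, and that $\psi$ has so far been evaluated only at points not exceeding $\lambda_*+\varepsilon_n$.

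Choose $I_n$ to begin more than $6\varepsilon_n/\omega_{n-1}$ steps later, at an index where $t_m\ge2s_{n-1}$. This is possible because $\sum\beta_m=\infty$, and it ensures $s_n\ge2s_{n-1}$. Put $\omega_n=\mu_{n+1}/|I_n|$ and $\Lambda_n=\lambda_*+4\varepsilon_n$. For a parameter $\omega\in[0,\mu_n]$, redefine $\psi$ by affine interpolation of the values
$$\psi(\lambda_*+\varepsilon_n)=\omega_{n-1},\quad\psi(\lambda_*+2\varepsilon_n)=\omega,\quad\psi(\lambda_*+3\varepsilon_n)=\mu_n,\quad\psi(\Lambda_n)=\omega_n,$$
and set $\psi=\omega_n$ beyond $\Lambda_n$.

The value of $\lambda_m$ at the first index of $I_n$ depends continuously on $\omega$. By (5.7), it is at most $\lambda_*+2\varepsilon_n$ when $\omega=0$, and it exceeds $\lambda_*+3\varepsilon_n$ when $\omega=\mu_n$. Choose $\omega>0$ for which it equals $\lambda_*+3\varepsilon_n$.

The window increases $\lambda_m$ by at least $\pi/2$, so the round ends beyond $\Lambda_n$. The total increase in the round is at most
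$$4\varepsilon_n+2(\mu_n+\eta_n)+2(\pi+\mu_{n+1})<7.$$
No evaluation point exceeds the final value of $\lambda_m$ by more than $2\omega_n+2\eta_n\le\varepsilon_{n+1}$. This completes the induction. The resulting $\psi$ is positive and tends to $0$ at infinity, and $h_m\to0$.

**Estimates.** Put $\alpha_m=\psi(\lambda_m)$. Then
$$0<b_m-p_m\le2\alpha_m.\tag{5.8}$$
Outside the windows this follows from (5.7). Inside a window it holds because $\psi$ is nonincreasing on the range of values used there.

For $0<l\le4\varepsilon_n$ we also have
$$\sum\{\alpha_m:m\text{ in round }n,\ \lambda_m\ge\Lambda_n-l\}\le3l+\mu_{n+1}.\tag{5.9}$$
Indeed, the steps with $\lambda_{m+1}\le\Lambda_n$ contribute at most $2l$. All remaining steps lie in $I_n$. The first contributes at most $\omega_n+\delta l$, and each later one contributes $\omega_n$. In particular, the sum of $\alpha_m$ over round $n$ is at most $13\varepsilon_n$.

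### 5.4. The divergent sequence

Let $H=H_0\oplus\mathbb R\oplus\ell_2$, with points $(v,h,q)$. Let $\Delta$ be the identity on the two copies of $L^2(\mathbb R)$ and multiplication by $1-\delta_n$ on $G_n$, where $\delta_n=\varepsilon_n/\max I_n$. Define
$$S(v,h,q)=(\Delta S_0v,\,h,\,\sigma q),\qquad M(v,h,q)=\big(-Jv,\ h,\ (q(0)-h,0,0,\dots)\big).$$
Then $S$ is nonexpansive and $S0=0$. The linear operator $M$ has norm at most $2$. It is monotone because
$$\langle Mx,x\rangle=h^2-hq(0)+q(0)^2\ge0.\tag{5.10}$$

Starting from $x_0=x_1=(X_0(2s_0),1,0)$, define
$$y_m=x_m-a_mMx_m,\quad u_m=x_m-b_mMy_m,\quad x_{m+1}=(1-\beta_m)u_m+\beta_mSu_m.\tag{5.11}$$
Write $x_m=(v_m,h_m,q_m)$. The middle component agrees with (5.6).

**Lemma 5.3.** For sufficiently small $\varepsilon_1$ and large $s_0$, the sequence (5.11) is bounded and has no weak limit. All weak cluster points of $\{x_m\}$ and $\{y_m\}$ lie in $\ker M$.

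*Proof.* The first component of $u_m$ is $E_mv_m$, where $E_m=I+b_mJ+a_mb_mJ^2$. On each $G_n$ this operator multiplies squared norms by $(1-a_mb_m)^2+b_m^2\le1$. Thus the map sending $v_m$ to $v_{m+1}$ is nonexpansive and fixes $0$.

The last component of $u_m$ differs from $q_m$ only in coordinate $0$, where it equals
$$\big(1-b_m(1-a_m)\big)q_m(0)+b_m(1-2a_m)h_m.\tag{5.12}$$
By induction, $q_m\ge0$ and $\|q_m\|_1+h_m\le1$. This proves boundedness.

Define a reference sequence with $\bar v_1=v_1$. Outside the windows, pass from $\bar v_m=X_n(t_m)$ to $\bar v_{m+1}=X_n(t_{m+1})$, where $n$ is the number of completed windows. Inside the windows put
$$\bar v_{m+1}=\big((1-\bar\beta_m)I+\bar\beta_mS_0\big)e^{p_mJ}\bar v_m.$$
By (5.1) and Section 5.2, these rules fit together. The reference vector is $Z(t_m)+\xi_n$ at the start of $I_n$. It is $Z(s_n+1)+Y(1)$ after the last nonzero letter, and $X_n(s_n+1+N_n)$ after the window. Hence $\langle\bar v_m,Y(1)\rangle$ takes each of the values $0$ and $1$ infinitely often.

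By nonexpansiveness, $\|v_m-\bar v_m\|$ is at most the sum of the one-step errors of the reference sequence. There are four sources of error.

1. By (5.8), $\|E_m-e^{p_mJ}\|\le3\alpha_m+2p_m^2$. By (5.5) and (5.9), the total is $O(\varepsilon_1)$.
2. Replacing $\beta_m$ by $\bar\beta_m$ contributes $O(\varepsilon_1)$, by (5.5).
3. In round $n$, the images of the reference points have no component in $G_1,\dots,G_{n-1}$, and their component in the remaining blocks has norm at most $1$. Omitting $\Delta$ therefore contributes at most $\delta_n\max I_n=\varepsilon_n$ in that round.
4. By (5.4) and comparison with an integral, the steps outside the windows contribute at most $c_0\big((s_0-1)^{-1}+\sum_nN_n^{-1}\big)$.

The sum is $O(\varepsilon_1+1/s_0)$ with an absolute implied constant. Fix $\varepsilon_1$ and $s_0$ so that it is at most $1/4$. Then $\langle v_m,Y(1)\rangle$ does not converge.

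It remains to locate the cluster points. We know that $h_m\to0$. By (5.12),
$$q_{m+1}(0)\le(1-\beta_m)q_m(0)+h_m-h_{m+1},$$
so $q_m(0)\to0$ by Lemma 2.2. Let $P$ be the orthogonal projection onto a fixed $G_n$, and put $\epsilon_m=\beta_m\|PS_0E_mv_m\|^2$. Convexity of the squared norm gives
$$\|v_{m+1}\|^2\le\|v_m\|^2-\delta_n\epsilon_m,\qquad\|Pv_{m+1}\|^2\le(1-\beta_m)\|Pv_m\|^2+\epsilon_m.$$
Hence $\sum\epsilon_m<\infty$ and $Pv_m\to0$. Thus $Mx_m\rightharpoonup0$. Finally, $y_m-x_m\to0$ because $a_m\to0$. □

Let $P_n$ be the finite-rank projection onto the coordinates $h,q(0),\dots,q(\max I_n)$.

**Lemma 5.4.** Let $m\in I_n$ with $p_m>0$, and let $k$ be any index outside the phase of $m$. Then $\|P_n(x-x')\|\ge\eta_n$ for $x\in\{x_m,y_m\}$ and $x'\in\{x_k,y_k\}$.

*Proof.* On $[\Lambda_n-\varepsilon_n,\Lambda_n-\varepsilon_{n+1}]$ we have $\psi\ge\mu_n\varepsilon_{n+1}/\varepsilon_n$. The $K_n$ leading zeros therefore ensure that $\lambda_m\ge\Lambda_n-\varepsilon_{n+1}$.

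Suppose first that $\lambda_k<\Lambda_n-2\varepsilon_{n+1}$. If $k$ belongs to an earlier round, then $\lambda_k^+\le\Lambda_n-3\varepsilon_n$. Otherwise $p_k=0$, and the monotonicity of $\lambda+2\psi(\lambda)$ gives $\lambda_k^+\le\Lambda_n-\frac32\varepsilon_{n+1}$. In both cases the $h$-coordinates of $x$ and $x'$ differ by at least $e^{-7n}\varepsilon_{n+1}/2\ge\eta_n$.

Now suppose that $\lambda_k\ge\Lambda_n-2\varepsilon_{n+1}$. Put $i=\min\{m,k\}$ and $j=\max\{m,k\}$. Then $i$ lies in $I_n$ and is not its first index.

At the first index of $I_n$, the step size in (5.6) is $a=\mu_n$. So (5.12) makes the ratio $\|q\|_\infty/h$ at least $\mu_n/2$ just before the Mann step. Passing from $x_l$ to $u_l$ never decreases this ratio. A Mann step with $l\in I_n$ multiplies it by at least $1-|\beta_l-\bar\beta_l|$. By (5.5), we get $\|q_i\|_\infty\ge\mu_nh_i/4\ge c_n$.

Put $\Pi=\prod_{l=i}^{j-1}\big((1-\bar\beta_l)I+\bar\beta_l\sigma\big)$. One factor equals $\sigma$, because $j$ lies beyond the phase of $i$. By Lemma 2.4, some coordinate of $q_i-\Pi q_i$, with index at most $i$, is at least $c_n^2/6>160\varepsilon_{n+1}$.

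We compare $\Pi q_i$ with $q_j$. By (5.9),
$$\sum_{l\ge i}\alpha_l\le7\varepsilon_{n+1}+13\sum_{n'>n}\varepsilon_{n'}\le33\varepsilon_{n+1}.$$
Formula (5.12) changes coordinate $0$ by at most $b_l\le2\alpha_l+p_l$ in absolute value. Split this change into parts bounded by $2\alpha_l$ and by $p_l$. The first parts have total size at most $66\varepsilon_{n+1}$.

Within a window $I_{n'}$, the second parts sum to at most $\eta_{n'}$ in each phase. Under the rounded weights, different phases undergo different numbers of shifts. That window therefore contributes at most $\eta_{n'}$ in the supremum norm, and later factors do not increase this norm. All windows together contribute at most $\varepsilon_{n+1}$. Rounding the weights contributes at most $2\varepsilon_{n+1}$. Hence
$$\|q_j-\Pi q_i\|_\infty\le69\varepsilon_{n+1}.$$
For $l\in\{i,j\}$, replacing $x_l$ by $y_l$ changes the $q$-component by at most $a_l\le34\varepsilon_{n+1}$. Thus $\|P_n(x-x')\|\ge(160-69-68)\varepsilon_{n+1}\ge\eta_n$. □

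*Proof of Theorem 5.1.* We realize (5.11) as a run of Algorithm 3.1. Let $\mathcal O$ be the set of all $x_m$ and $y_m$, $m\ge1$, and let $\mathcal K$ be an injective compact operator on $H$. For $x=(v,h,q)$ put
$$\rho_1(x)=\psi(-\log h)\ \text{ if }h>0,\qquad\rho_1(x)=0\ \text{ if }h\le0,$$
$$\rho_2(x)=\sup\big\{(p_m-\|P_n(x-x')\|)_+:n\ge1,\ m\in I_n,\ x'\in\{x_m,y_m\}\big\},$$
$$\rho_3(x)=\inf_{x'\in\mathcal O}\|\mathcal K(x-x')\|,\qquad\rho=\rho_1+\rho_2+\rho_3.$$
These functions are nonnegative, Lipschitz and sequentially weakly continuous. For $\rho_2$, weak continuity holds because each $P_n$ has finite rank and the terms from $I_n$ are at most $\eta_n\to0$.

Lemma 5.4 gives $\rho_2(x_m)=\rho_2(y_m)=p_m$ for every $m$. Consequently,
$$\rho(x_m)=a_m,\qquad\rho(y_m)=b_m.\tag{5.13}$$
If $\rho(x)=0$, then $x\notin\mathcal O$, and $\rho_3(x)=0$ makes $x$ a weak cluster point of $\{x_m\}$ or $\{y_m\}$. By Lemma 5.3, $Mx=0$.

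Let $C$ be a closed ball centered at $0$ that contains all $x_m,y_m,u_m$, and let $P_C$ be the metric projection onto it. Put $T_m=0$ and
$$\mathcal F(x)=\rho(P_Cx)MP_Cx,\qquad g(x,y)=\tau_1^{-1}\langle\mathcal F(x),y-x\rangle.$$
The operator $\mathcal F$ is Lipschitz, so $g$ is of Lipschitz type. By (5.10), $g(\cdot,y)$ is sequentially weakly continuous on $C$.

To check pseudomonotonicity, let $x,y\in C$ and $g(x,y)\ge0$. Then $\langle Mx,y-x\rangle\ge0$, whether or not $\rho(x)=0$. Monotonicity of $M$ gives $\langle My,y-x\rangle\ge0$, so $g(y,x)\le0$. Also $0\in\Omega$ and $S(C)\subset C$. Thus Condition A holds.

Suppose that the algorithm has reached $x_m$ with $\tau_m=\tau_1$. Then $z_m=x_m$. By (5.13), it produces the points (5.11), with $C_m=H$. By (5.7),
$$\|\mathcal F(x_m)-\mathcal F(y_m)\|=\|(a_m-b_m)Mx_m+b_mM(x_m-y_m)\|\le5\delta\|x_m-y_m\|.$$
Therefore
$$2\tau_1D_m=2\langle\mathcal F(x_m)-\mathcal F(y_m),u_m-y_m\rangle\le5\delta Q_m\le\kappa Q_m,$$
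and $\tau_{m+1}=\tau_1$. By induction, the algorithm generates (5.11), which has no weak limit. □

Theorems 4.1 and 5.1, together with Example 5.1, give the characterization.

**Corollary 5.1.** Fix the parameters of Algorithm 3.1. The algorithm converges weakly to a point of $\Omega$ for all Hilbert spaces, all data satisfying Condition A and all starting points if and only if Condition B holds.

**Remark 5.1.** If $\limsup\beta_m<1$, Condition B reduces to $\sum\beta_m=\infty$. This justifies the choice $\beta_m=1/(5m)$ in [1]. If $\beta_m\to1$, however slowly, Condition B fails.

The position of the large weights also matters. Start from $\beta_m=1/(5m)$ and replace $\beta_m$ by $1-\beta_m$ on a set of indices, which leaves every $\nu_m$ unchanged. Condition B still holds if that set consists of the powers of $2$, since each dyadic block contributes a fixed positive amount to $\sum\nu_m$. It fails if the set consists of the squares: take $I=[k^2,(k+L)^2]$, let $k\to\infty$, and then let $L\to\infty$.

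## 6. Conclusions

Under Condition A and with summable inertia, we have determined exactly which Mann weights guarantee weak convergence of the mildly inertial subgradient extragradient method. For finite-dimensional problems the answer is the classical condition (1.2). For general Hilbert spaces it is the strictly stronger Condition B, which admits every nonsummable sequence tending to $0$ and no sequence tending to $1$. We have not determined whether Condition B remains necessary when only monotone bifunctions are allowed.
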